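\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\On}{\widetilde{\mathcal{O}}_{n}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}

\title{A Sharp Fourth-Moment Barrier for Stiefel Initialization\\ of Deep ReLU Networks with Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lee, Kim and Choi initialize deep ReLU networks with uniformly random orthogonal matrices that fix the all-ones vector, and use a positive input mean to keep neurons active.
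This paper determines how far the required mean shift can be reduced by changing the sampler.
The setting is a bias-free network of constant width $n$ and depth $L$ at initialization, with independent orthogonal layers and an isotropic Gaussian input whose ratio of mean to standard deviation is $\alpha$.
Each sampler is assigned a fourth-moment constant, which equals $2$ for the uniform sampler.
If this constant is at most $K\ge2$ and $\Lambda=\min\{L,n/K\}\to\infty$, then the retained variance and the mean squared singular value of the Jacobian are at most $(1+o(1))\sqrt{(1+\alpha^2)/(2\log\Lambda)}$.
An explicit circulant sampler shows that the resulting threshold $\alpha=\sqrt{2\log\Lambda}$ is sharp, for all widths when $K\ge6$ and for prime widths when $K\ge2$.
Three moments impose no such barrier.
When $n$ is a power of four or an odd prime power, a second sampler has entries of size $O(n^{-1/2})$, matches the uniform sampler in all moments of degree at most three, and at $\alpha=4$ retains more than $95\%$ of the variance at every depth.
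For $n\ge10$, the same guarantee requires $\alpha=\Omega(\sqrt n)$ under the uniform sampler, and under every nontrivial sampler with exchangeable rows that fixes the all-ones vector.
\end{abstract}

\begin{keyword}
Weight initialization \sep Orthogonal matrix \sep ReLU \sep Dynamical isometry \sep Lower bound \sep Hadamard matrix
\end{keyword}

\end{frontmatter}

\section{Introduction}

A deep feed-forward network is hard to train unless its initial weights carry differences between inputs forward and gradients backward.
In a linear network, orthogonal weights do both without loss~\cite{saxe}.
The ReLU activation spoils this.
With uniformly random orthogonal weights, every layer switches off about half of its neurons, and the Jacobian becomes ill-conditioned with depth~\cite{pennington}.

Lee, Kim and Choi~\cite{lkc} address the problem by maximizing the sum of the entries of the weight matrix over the Stiefel manifold.
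For square layers, the maximizers are the orthogonal matrices that fix the all-ones vector, and each layer is drawn uniformly from this set.
Such weights preserve a positive input mean, so few neurons are switched off when the ratio $\alpha$ of mean to standard deviation is large.
In a heuristic mean-field framework, they argue that this prevents cumulative variance decay and alleviates vanishing gradients.
A large $\alpha$ has a cost, however: only a fraction $1/(1+\alpha^2)$ of the input energy then carries information, and their tabular experiments deteriorate at $\alpha=50$.

It is therefore natural to ask how small $\alpha$ can be.
The optimization problem of~\cite{lkc} does not settle this, because every distribution on its solution set is equally optimal.
This paper shows that the choice of distribution moves the shift required at unlimited depth from order $\sqrt n$ down to a constant, and identifies the moment that controls the improvement.
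All results concern bias-free networks of constant width $n$ at initialization, and inputs are isotropic Gaussian unless stated otherwise.
The contributions are as follows.
\begin{enumerate}
\item We prove a lower bound for all initializations with independent orthogonal layers, aligned or not.
If their fourth-moment constant is at most $K\ge2$ and $\Lambda=\min\{L,n/K\}\to\infty$, then retaining a fraction $1-o(1)$ of the variance or of the squared Jacobian norm at depth $L$ requires $\alpha\ge(1-o(1))\sqrt{2\log\Lambda}$ (Theorem~\ref{thm:lower}).
\item We construct a circulant sampler on the solution set of~\cite{lkc} that attains this threshold, including the constant, whenever $K\ge6$ or $n$ is prime (Theorem~\ref{thm:threshold}).
\item For $n$ a power of four or an odd prime power, we construct a dense sampler on the same set that agrees with the uniform one in all moments of degree at most three.
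For $\alpha\ge2$, its mean squared deviation from isometry is $O(\alpha e^{-\alpha^2/2})$, uniformly in width and depth.
This is within a factor $O(\alpha^2)$ of the loss in the first layer alone (Theorem~\ref{thm:hadamard}).
With one uniform first layer, the guarantee extends to every fixed input with a sufficient mean (Corollary~\ref{cor:any}).
\item We show that both improvements must break the symmetry between neurons.
For $n\ge10$, every sampler on the solution set with exchangeable rows, apart from permutation matrices and their reflections, retains at most $(2+\alpha^2)/n$ of the variance as $L\to\infty$ (Theorem~\ref{thm:exch}).
\end{enumerate}

\subsection*{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the $\ell^1$ norm, and $\|\cdot\|_F$ for the Frobenius norm.
Let $n\ge3$, let $\bm1\in\R^n$ be the all-ones vector, and put
\[
\bm\xi=\bm1/\sqrt n,\qquad \bm P=\bm I-\bm\xi\bm\xi^T,\qquad \bm S=\bm\xi\bm\xi^T-\bm P .
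\]
For a permutation $\gamma$, the matrix $\bm\Pi_\gamma$ is defined by $\bm\Pi_\gamma\bm e_v=\bm e_{\gamma(v)}$.
Rows of matrices are written as column vectors.
The standard normal density is $\phi$, its upper tail is $\tail$, and $\bm g$ always denotes an $\mathcal N(\bm0,\bm I_n)$ vector.

\section{Preliminaries}

This section fixes the model, lists the Gaussian facts that are used, and reviews earlier work.

\subsection{Basic Concepts}

For orthogonal matrices $\bm W_1,\dots,\bm W_L\in\R^{n\times n}$, consider the network
\[
\bm y^{(\ell)}=\bm W_\ell\bm x^{(\ell-1)},\qquad \bm x^{(\ell)}=\operatorname{ReLU}(\bm y^{(\ell)}),\qquad \ell=1,\dots,L .
\]
Neuron $i$ of layer $\ell$ is \emph{active} if $y^{(\ell)}_i>0$, and $\bm D_\ell$ is the diagonal $0$--$1$ matrix that marks the active neurons.
The Jacobian and its linear counterpart are
\[
\bm G_\ell=\bm D_\ell\bm W_\ell\cdots\bm D_1\bm W_1,\qquad \bm R_\ell=\bm W_\ell\cdots\bm W_1,\qquad \bm G_0=\bm R_0=\bm I .
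\]
By~\cite[Lemma~1]{lkc}, the orthogonal matrices with maximal entry sum form the group
\[
\On=\{\bm W\in\R^{n\times n}:\ \bm W\bm W^T=\bm I,\ \bm W\bm1=\bm1\}.
\]
A \emph{sampler} is a probability distribution on orthogonal matrices.
The sampler of~\cite{lkc} is the Haar measure on $\On$, called the \emph{uniform sampler} below.

The input is $\bm x^{(0)}=\bm\mu+\bm g$, independent of the weights, where $\bm\mu$ is fixed and $\|\bm\mu\|=\alpha\sqrt n$.
Unit variance is no restriction, since the network is positively homogeneous.
The input is \emph{aligned} if $\bm\mu=\alpha\bm1$, in which case $\alpha$ is the rectification parameter of~\cite{lkc}.
Define
\begin{gather*}
v_\ell=\frac1n\,\E\bigl\|\bm x^{(\ell)}-\E[\bm x^{(\ell)}\mid\bm W_1,\dots,\bm W_\ell]\bigr\|^2,\\
m_\ell=\frac1n\,\E\|\bm G_\ell\|_F^2,\qquad t_\ell=\frac1n\,\E\tr(\bm R_\ell^T\bm G_\ell).
\end{gather*}
Thus $v_\ell$ is the average variance of a neuron over the inputs, $m_\ell$ is the mean squared singular value of the Jacobian, and $t_\ell$ measures its agreement with the isometry $\bm R_\ell$.

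The following standard facts are used.
\begin{enumerate}
\item[(G1)] A Lipschitz map $\bm f:\R^n\to\R^k$ with derivative $\bm f'$ satisfies the Poincar\'e inequality $\E\|\bm f(\bm g)-\E\bm f(\bm g)\|^2\le\E\|\bm f'(\bm g)\|_F^2$.
If $k=n$, it satisfies Stein's identity $\E\ip{\bm g}{\bm f(\bm g)}=\E\tr\bm f'(\bm g)$.
\item[(G2)] For unit vectors $\bm r_1,\dots,\bm r_N$ and $\beta>0$, one has $\mathbb P(\max_i|\ip{\bm r_i}{\bm g}|\le\beta)\ge(1-2\tail(\beta))^N$~\cite{sidak}.
\item[(G3)] For a closed set $\mathcal C$, one has $\E\dist(\bm g,\mathcal C)^2\le-2\log\mathbb P(\bm g\in\mathcal C)$.
This is Talagrand's transportation inequality~\cite{talagrand} applied to the law of $\bm g$ conditioned on $\mathcal C$.
\item[(G4)] For unit vectors $\bm r,\bm r'$, the orthonormal Hermite polynomials satisfy $\E[H_j(\ip{\bm r}{\bm g})H_k(\ip{\bm r'}{\bm g})]=\delta_{jk}\ip{\bm r}{\bm r'}^k$.
\item[(G5)] For $s>0$, one has $s\le\phi(s)/\tail(s)\le s+1/s$.
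\end{enumerate}

\subsection{Prior Works}

The concentration of the singular values of $\bm G_L$ near one is known as dynamical isometry~\cite{saxe}.
Pennington et al.~\cite{pennington} showed at infinite width that it fails for ReLU with Haar orthogonal weights.
They also showed that it holds for hard-tanh if only a fraction of about $1/L$ of the neurons is saturated.
For Gaussian pre-activations, this means a linear region of about $\sqrt{2\log L}$ standard deviations, so that scale is implicit in their work.
Murray et al.~\cite{murray} developed the enlargement of the linear region into a design principle, and Qi et al.~\cite{qi} used a shifted ReLU for the same purpose.
More recent studies treat the algebraic decay of Jacobians for smooth activations~\cite{combette} and Lyapunov exponents of leaky ReLU networks at fixed width~\cite{kogler}, for Gaussian or Haar weights.
These analyses concern particular ensembles.
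The question here is extremal, and its answer involves the width as well as the depth.

Other schemes avoid losses in depth by making the layers redundant at initialization.
The mirrored weights of Burkholz and Dubatovka~\cite{burkholz} give a linear network.
ZerO~\cite{zero} and the scheme of Lee et al.~\cite{lee24} use the identity in square layers; ZerO uses a Hadamard transform where the width increases.
Massucco et al.~\cite{massucco} repeat the idempotent map $\bm x\mapsto\bm Q^T\operatorname{ReLU}(\bm Q\bm x)$, which is the projection onto a single rotated orthant.
Our constructions project onto several orthants, so the clipping need not stop after one layer and its total effect has to be bounded.

The closest work is~\cite{lkc}.
For one layer with a fixed number of rows, it proves an entry bound of order $\sqrt{(\log n)/n}$ and a central limit theorem.
For many layers, it argues that the variance ratio between consecutive layers tends to one.
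Theorem~\ref{thm:lower} shows that, for fixed $\alpha$, the product of these ratios nevertheless tends to zero as $\min\{L,n\}\to\infty$.

Several ingredients come from other areas.
A variance condition on quadratic forms, like the one used below, appears in random matrix theory~\cite{baizhou}.
Cubic phases are due to Alltop~\cite{alltop}, and our count of their collisions adapts the differential uniformity of the cube map~\cite{nyberg}.
The matrices in the second construction and their symmetries are classical~\cite{paley,kantor}.
Lemma~\ref{lem:push} is a quantitative form of the Fej\'er monotonicity of projection algorithms~\cite{bauschke}.
Bounding the distance from a Gaussian vector to an intersection of slabs by \v Sid\'ak's inequality and concentration is familiar from discrepancy theory~\cite{rothvoss}.

\section{Methodology}

Optimizing over all samplers has a trivial answer: with $\bm W_\ell=\bm I$, nothing is lost after the first layer because nothing is mixed.
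A meaningful problem needs a measure of mixing.

\subsection{A Fourth-Moment Constant for Samplers}

Mean-field arguments treat all neurons of a layer as having the same variance.
If the input of the layer has covariance $\bm A$, a neuron with weight vector $\bm w$ has variance $\bm w^T\bm A\bm w$.
Let $\bm W$ be a random orthogonal matrix, and let $\bm w$ be its row with an independent, uniformly chosen index.
Orthogonality gives $\E\bm w\bm w^T=\bm I/n$, so the average variance is $\tr\bm A/n$ for every sampler.
Define $\kappa(\bm W)$ as the least constant such that
\begin{equation}\label{eq:kappa}
\E\Bigl(\bm w^T\bm A\bm w-\frac{\tr\bm A}{n}\Bigr)^2\le\frac{\kappa(\bm W)}{n^2}\|\bm A\|_F^2\qquad\text{for all }\bm A\in\R^{n\times n}.
\end{equation}
It depends only on the fourth moments of $\bm W$, and it measures how evenly the layer spreads variance over its neurons.

\begin{proposition}\label{prop:kappa}
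Every sampler has $\kappa\le n$.
Every sampler on $\On$ has $\kappa\ge2$, with equality for the uniform sampler.
\end{proposition}
\begin{proof}
The left side of~\eqref{eq:kappa} is at most $n^{-1}\E\sum_i(\bm W\bm A\bm W^T)_{ii}^2\le\|\bm A\|_F^2/n$.

On $\On$ we have $\ip{\bm w}{\bm\xi}=n^{-1/2}$.
For a unit vector $\bm b\perp\bm\xi$, the matrix $\bm A=\bm\xi\bm b^T+\bm b\bm\xi^T$ has $\|\bm A\|_F^2=2$ and makes the left side of~\eqref{eq:kappa} equal to $4/n^2$.
Hence $\kappa\ge2$.

For the uniform sampler, $\bm w=n^{-1/2}(\bm\xi+\sqrt{n-1}\,\bm\theta)$ with $\bm\theta$ uniform on the unit sphere of $\bm\xi^\perp$.
It suffices to treat symmetric $\bm A$.
With $\bm b=\bm P\bm A\bm\xi$ and $\bm B=\bm P\bm A\bm P$,
\[
n\,\bm w^T\bm A\bm w=\bm\xi^T\bm A\bm\xi+2\sqrt{n-1}\,\ip{\bm b}{\bm\theta}+(n-1)\,\bm\theta^T\bm B\bm\theta .
\]
The last two terms are uncorrelated, with variances $4\|\bm b\|^2$ and at most $2\frac{n-1}{n+1}\|\bm B\|_F^2$.
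Since $2\|\bm b\|^2+\|\bm B\|_F^2\le\|\bm A\|_F^2$, it follows that $\kappa\le2$.
\end{proof}

\subsection{Optimization over Samplers}

Given $2\le K\le n$, we ask for the least $\alpha$ at which independent orthogonal layers with $\kappa(\bm W_\ell)\le K$ can keep $v_L$ or $m_L$ close to one.
The answer is expressed through
\[
\Lambda=\min\{L,\ n/K\}.
\]
Both directions of the proof undo the rotations.
Put
\[
\bm z_\ell=\bm R_\ell^T\bm x^{(\ell)},\qquad \bm\Delta_\ell=\bm x^{(\ell)}-\bm y^{(\ell)},
\]
so that $\bm\Delta_\ell\ge\bm0$ is the negative part of $\bm y^{(\ell)}$.

\begin{lemma}\label{lem:basic}
For any orthogonal weights, the following hold.
\begin{enumerate}
\item[(i)] $\bm z_\ell=\bm z_{\ell-1}+\bm R_\ell^T\bm\Delta_\ell$ and $\|\bm z_\ell\|^2=\|\bm z_{\ell-1}\|^2-\|\bm\Delta_\ell\|^2$.
If the weights lie in $\On$, then $\ip{\bm1}{\bm z_\ell-\bm z_0}=\sum_{k\le\ell}\|\bm\Delta_k\|_1$.
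\item[(ii)] The map $\bm x^{(0)}\mapsto\bm z_\ell$ is $1$-Lipschitz, with derivative $\bm R_\ell^T\bm G_\ell$ outside finitely many hyperplanes through the origin.
\item[(iii)] The sequence $m_\ell$ is nonincreasing, and
\[
t_\ell=\frac1n\E\ip{\bm g}{\bm z_\ell},\qquad t_\ell^2\le v_\ell\le m_\ell\le1,\qquad \frac1n\E\|\bm G_\ell-\bm R_\ell\|_F^2\le2(1-t_\ell).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $\bm y^{(\ell)}=\bm R_\ell\bm z_{\ell-1}$, from $\bm\Delta_\ell\perp\bm x^{(\ell)}$, and from $\bm R_\ell\bm1=\bm1$ on $\On$.

For (ii), each layer is $1$-Lipschitz.
Each pre-activation equals one of finitely many linear forms in $\bm x^{(0)}$, selected by the earlier matrices $\bm D_k$.
Outside the kernels of the nonzero forms, induction on $\ell$ shows that $\bm D_\ell$ is locally constant.

For (iii), monotonicity and $m_\ell\le1$ follow from $\|\bm D_\ell\bm W_\ell\|\le1$.
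Conditionally on the weights, (G1) gives the formula for $t_\ell$ and $v_\ell\le m_\ell$.
Centering $\bm z_\ell$ in that formula and applying the Cauchy--Schwarz inequality gives $t_\ell^2\le v_\ell$.
The last quantity equals $m_\ell+1-2t_\ell$.
\end{proof}

\section{Theoretical properties}

This section bounds the total effect of all ReLU layers in terms of the set of rows of $\bm R_1,\dots,\bm R_L$.
It then constructs samplers for which this set stays small.

\subsection{Matrix Structure and Total Clipping}

\begin{lemma}\label{lem:push}
Let $\bm W_1,\dots,\bm W_L\in\On$ and $0<\beta<\alpha$.
Let $\mathcal C$ be the set of vectors $\bm h$ with $|\ip{\bm r}{\bm h}|\le\beta$ for every row $\bm r$ of $\bm R_1,\dots,\bm R_L$.
For any input $\bm x^{(0)}=\alpha\bm1+\bm u$, put $d=\dist(\bm u,\mathcal C)$ and $\bm\zeta=\bm z_L-\bm z_0$.
Then
\[
\|\bm\zeta\|\le2d,\qquad -\ip{\bm u}{\bm\zeta}\le\frac{\alpha^2d^2}{2\beta(\alpha-\beta)} .
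\]
\end{lemma}
\begin{proof}
Put $Y=-\ip{\bm u}{\bm\zeta}$ and $s=\sum_\ell\|\bm\Delta_\ell\|_1=\ip{\bm1}{\bm\zeta}$.
Expanding $\|\bm z_0+\bm\zeta\|^2\le\|\bm z_0\|^2$ gives
\begin{equation}\label{eq:Ylow}
Y\ge\alpha s+\tfrac12\|\bm\zeta\|^2 .
\end{equation}
Let $\bm h$ be the point of $\mathcal C$ nearest to $\bm u$.
Since $|\ip{\bm h}{\bm\zeta}|=|\sum_\ell\ip{\bm R_\ell\bm h}{\bm\Delta_\ell}|\le\beta s$,
\begin{equation}\label{eq:Yup}
Y\le\beta s+d\|\bm\zeta\| .
\end{equation}
Comparing the two inequalities gives $\|\bm\zeta\|\le2d$.
Subtracting $\beta$ times~\eqref{eq:Ylow} from $\alpha$ times~\eqref{eq:Yup} gives
$(\alpha-\beta)Y\le\alpha d\|\bm\zeta\|-\frac\beta2\|\bm\zeta\|^2\le\alpha^2d^2/(2\beta)$.
\end{proof}

The depth does not appear in Lemma~\ref{lem:push}: a direction is paid for once, however often the network clips along it.
Say that the weights \emph{use at most $M$ frames} if $\bm R_1,\dots,\bm R_L$ take at most $M$ values up to permutations of rows.

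\begin{proposition}\label{prop:frames}
Let $\bm W_1,\dots,\bm W_L\in\On$ be fixed and use at most $M$ frames.
For an aligned input with $\alpha\ge2$,
\[
1-t_L\le11\,M\alpha^2\,\tail(\alpha).
\]
\end{proposition}
\begin{proof}
Take $\beta=\alpha-1/\alpha\ge3/2$, so that $\beta(\alpha-\beta)\ge3/4$ and $1-2\tail(\beta)\ge0.866$.
By (G5),
\[
\log\frac{\tail(\beta)}{\tail(\alpha)}=\int_\beta^\alpha\frac{\phi(s)}{\tail(s)}\,ds\le\frac1\alpha\Bigl(\alpha+\frac1\alpha\Bigr)\le\frac54 .
\]
The set $\mathcal C$ is an intersection of at most $Mn$ slabs.
By (G2), (G3) and $-\log(1-s)\le s/(1-s)$,
\begin{equation}\label{eq:dist}
\E\dist(\bm g,\mathcal C)^2\le-2Mn\log\bigl(1-2\tail(\beta)\bigr)\le\frac{4e^{5/4}}{0.866}Mn\tail(\alpha)\le\frac{33}{2}Mn\tail(\alpha).
\end{equation}
Lemmas~\ref{lem:basic} and~\ref{lem:push} give $n(1-t_L)=-\E\ip{\bm g}{\bm\zeta}\le\frac23\alpha^2\,\E\dist(\bm g,\mathcal C)^2$, and the claim follows.
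\end{proof}

\subsection{Construction of the Samplers}

Proposition~\ref{prop:frames} suggests sampling from a finite subgroup of $\On$.
The first construction is a cyclic group that mixes well for its size.

For $k\in\mathbb Z_n$, let $[k]$ be its representative in $(-n/2,n/2)$, with the convention $[n/2]=0$ for even $n$.
Given a prime $p\ge5$, let $c(k)$ be the integer in $(-p/2,p/2)$ congruent to $[k]^3$ modulo $p$.
Then $c(-k)=-c(k)$ for all $k$.

\begin{algorithm}[ht]
\caption{Circulant sampler}\label{alg:circ}
\begin{algorithmic}[1]
\STATE \textbf{Input:} width $n$, prime $p\ge5$, integer $M\ge1$
\STATE Draw $j$ uniformly from $\mathbb Z_M$
\STATE \textbf{Output:} $W_{ab}=\dfrac1n\displaystyle\sum_{k\in\mathbb Z_n}\exp\Bigl(2\pi\mathrm i\Bigl(\frac{k(a-b)}{n}+\frac{j\,c(k)}{M}\Bigr)\Bigr)$ for $a,b\in\mathbb Z_n$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:circ}
The output of Algorithm~\ref{alg:circ} is $\bm U^j$ for a fixed $\bm U\in\On$ with $\bm U^M=\bm I$.
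\begin{enumerate}
\item[(i)] If $n\ge5$ is prime and $p=M=n$, then $\kappa=2$.
\item[(ii)] If $n<p<2n$, then $\kappa\le4\lceil4n/M\rceil+2$.
\end{enumerate}
Consequently, if $6\le K\le n$, or if $n\ge5$ is prime and $2\le K\le n$, the parameters can be chosen so that $\kappa\le K$ and $M\le41n/K$.
\end{lemma}
\begin{proof}
Write $\mathrm e(s)=\exp(2\pi\mathrm is)$.
The output is the circulant matrix with eigenvalues $\mathrm e(jc(k)/M)$.
It is unitary, it is real because $c$ is odd, and it fixes $\bm1$ because $c(0)=0$.
This proves the first assertion.

The vectors $\bm f_k=n^{-1/2}(\mathrm e(-kb/n))_{b\in\mathbb Z_n}$ are orthonormal, and row $a$ of the output is $\bm w=n^{-1/2}\sum_k\mathrm e(ka/n+jc(k)/M)\bm f_k$.
Since $\bm w$ is real,
\[
\bm w^T\bm A\bm w-\frac{\tr\bm A}{n}=\frac1n\sum_{k\ne k'}\mathrm e\Bigl(\frac{a(k-k')}{n}+\frac{j(c(k)-c(k'))}{M}\Bigr)\bm f_{k'}^*\bm A\bm f_k .
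\]
Give the pair $(k,k')$ the label $(k-k',\,c(k)-c(k'))\in\mathbb Z_n\times\mathbb Z_M$.
For uniform $(a,j)$, terms with different labels are orthogonal.
Also $\sum_{k,k'}|\bm f_{k'}^*\bm A\bm f_k|^2=\|\bm A\|_F^2$.
By the Cauchy--Schwarz inequality, $\kappa$ is at most the largest number of pairs $k\neq k'$ with a common label.

For $\delta\not\equiv0\pmod p$ and any $\eta$, the congruence
\begin{equation}\label{eq:cubic}
(y+\delta)^3-y^3\equiv\eta\pmod p
\end{equation}
is quadratic with leading coefficient $3\delta\not\equiv0$, so it has at most two solutions.
In case (i), the label determines $\delta$ and $\eta$, and $y=k'$ solves~\eqref{eq:cubic}.
Thus $\kappa\le2$, with equality by Proposition~\ref{prop:kappa}.

In case (ii), fix a label.
At most two of its pairs involve $n/2$.
For the others, $\delta=[k]-[k']$ is a nonzero integer in $(-n,n)$ with a prescribed residue modulo $n$, so it takes at most two values, both nonzero modulo $p$.
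Similarly, $\eta=c(k)-c(k')\in(-2n,2n)$ takes at most $\lceil4n/M\rceil$ values.
Given $\delta$ and $\eta$, the integer $y=[k']$ solves~\eqref{eq:cubic} and is determined by its residue modulo $p$.
This proves (ii).

For $6\le K\le n$, take $p\in(n,2n)$ by Bertrand's postulate, $s=\lfloor(K-2)/4\rfloor\ge K/10$, and $M=\lceil4n/s\rceil$.
Then $\kappa\le4s+2\le K$ and $M\le40n/K+1\le41n/K$.
For prime $n$ and $K<6$, use (i).
\end{proof}

The second construction uses only four frames.
It requires a matrix $\bm H$ and a permutation group $\Gamma$ on its index set, chosen as follows.
\begin{enumerate}
\item[(A)] If $n=q^2$ with $q$ a power of two, the index set is $\mathbb F_q^2$.
Put $Q(u)=\Tr(u_1u_2)$, where $\Tr:\mathbb F_q\to\mathbb F_2$ is the field trace, and $H_{uv}=(-1)^{Q(u+v)}/q$.
The group $\Gamma$ consists of the maps $v\mapsto Tv+b$ with $T\in\mathrm{SL}_2(\mathbb F_q)$ and $b\in\mathbb F_q^2$.
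\item[(B)] If $n$ is an odd prime power, the index set is $\mathbb F_n$.
With the quadratic character $\chi$, where $\chi(0)=0$, put $H_{uv}=1/n+\chi(u-v)/\sqrt n$.
The group $\Gamma$ consists of the maps $v\mapsto av+b$ with $a\ne0$.
\end{enumerate}
In both cases $\Gamma$ is $2$-transitive.
Case (A) includes the hidden width $64$ of the image experiments in~\cite{lkc}.

\begin{algorithm}[ht]
\caption{Hadamard--Paley sampler}\label{alg:had}
\begin{algorithmic}[1]
\STATE \textbf{Input:} width $n$, a power of four or an odd prime power
\STATE Draw $\gamma\in\Gamma$ and $\varepsilon\in\{0,1\}$ uniformly and independently
\STATE \textbf{Output:} $\bm W=\bm S^{\varepsilon}\bm H\bm\Pi_\gamma$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:had}
The output of Algorithm~\ref{alg:had} lies in $\On$ and has the following properties.
\begin{enumerate}
\item[(i)] $\max_{u,v}|W_{uv}|\le n^{-1/2}+2/n$.
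\item[(ii)] Every polynomial of degree at most three in its entries has the same expectation as under the uniform sampler.
\item[(iii)] Every product of outputs equals $\bm I$, $\bm S$, $\bm H$ or $\bm S\bm H$ up to a permutation of rows.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that $\bm H\in\On$, that $\bm H^2\in\{\bm I,\bm S\}$, and that for each $\gamma\in\Gamma$ there is $\gamma'\in\Gamma$ with
\begin{equation}\label{eq:normal}
\bm H\bm\Pi_\gamma\in\{\bm\Pi_{\gamma'}^T\bm H,\ \bm\Pi_{\gamma'}^T\bm S\bm H\}.
\end{equation}

In case (A), $Q(u+v)=Q(u)+Q(v)+B(u,v)$, where $B(u,v)=\Tr(u_1v_2+u_2v_1)$ is nondegenerate and invariant under $\mathrm{SL}_2(\mathbb F_q)$.
Nondegeneracy makes the rows of $\bm H$ orthonormal, and symmetry gives $\bm H^2=\bm I$.
Since $\sum_u(-1)^{Q(u)}=q$, the row sums equal one.
For $T\in\mathrm{SL}_2(\mathbb F_q)$, the function $Q(Tu)+Q(u)$ is additive, so it equals $B(u_0,u)$ for some $u_0$.
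Hence $Q(Tu)=Q(u+u_0)+Q(u_0)$, and summing $(-1)^{Q(Tu)}$ over $u$ shows that $Q(u_0)=0$.
For $\gamma(v)=Tv+b$ it follows that $Q(u+\gamma(v))=Q(\gamma'(u)+v)$ with $\gamma'(u)=T^{-1}(u+b)+u_0$.
This gives~\eqref{eq:normal}.

In case (B), write $\bm H=\bm\xi\bm\xi^T+\bm C$.
The classical identities $\sum_v\chi(v)=0$ and $\sum_v\chi(u-v)\chi(u'-v)=-1$ for $u\ne u'$ give $\bm C\bm1=\bm0$ and $\bm C\bm C^T=\bm P$.
Together with $\bm C^T=\chi(-1)\bm C$, they yield $\bm H\in\On$ and $\bm H^2=\bm\xi\bm\xi^T+\chi(-1)\bm P$.
For $\gamma(v)=av+b$ we have $\chi(u-\gamma(v))=\chi(a)\chi(\gamma^{-1}(u)-v)$.
Since $\bm S\bm H=\bm\xi\bm\xi^T-\bm C$, this gives~\eqref{eq:normal}.

The involution $\bm S$ commutes with every element of $\On$.
Therefore the matrices $\bm\Pi_\gamma\bm S^{\varepsilon}\bm H^{\varepsilon'}$, with $\gamma\in\Gamma$ and $\varepsilon,\varepsilon'\in\{0,1\}$, are closed under multiplication and include all outputs.
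This proves (iii).
Part (i) follows from the definition of $\bm H$ and from $\bm S\bm H=2\bm\xi\bm\xi^T-\bm H$.

For (ii), put $\bm W_\circ=\bm W-\bm\xi\bm\xi^T=\bm W\bm P$.
Both samplers are invariant under $\bm W\mapsto\bm S\bm W$, which changes the sign of $\bm W_\circ$.
So all odd moments of $\bm W_\circ$ vanish in both cases.
The second moments are determined by the map $\bm A\mapsto\E[\bm W_\circ\bm A\bm W_\circ^T]$.
The average of $\bm\Pi_\gamma\bm P\bm A\bm P\bm\Pi_\gamma^T$ over $\Gamma$ commutes with a $2$-transitive group, so it is a linear combination of $\bm I$ and $\bm\xi\bm\xi^T$.
It annihilates $\bm1$ and has trace $\tr(\bm P\bm A)$, so it equals $\tr(\bm P\bm A)\bm P/(n-1)$.
This matrix is unchanged by conjugation with elements of $\On$.
Both samplers are invariant under $\bm W\mapsto\bm W\bm\Pi_\gamma$, so it equals $\E[\bm W_\circ\bm A\bm W_\circ^T]$ in both cases.
\end{proof}

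The entry bound in (i) is optimal to leading order, because the rows are unit vectors.

\subsubsection*{Computational Complexity}

For square layers, the algorithms of~\cite{lkc} use $\Theta(n^2)$ Gaussian variables and a QR decomposition of cost $O(n^3)$.
With the parameters above, Algorithms~\ref{alg:circ} and~\ref{alg:had} draw from sets of polynomial size, so each layer is described by $O(\log n)$ bits.
Both write down the matrix in $O(n^2)$ arithmetic operations and table lookups.

\section{Statistical properties}

We first prove the lower bound, then analyze the two constructions, and finally compare them with samplers that treat neurons symmetrically.

\subsection{A Lower Bound for Orthogonal Samplers}

In this subsection $\bm W_1,\dots,\bm W_L$ are independent random orthogonal matrices with $\kappa(\bm W_\ell)\le K$, where $K\ge2$.
They need not be identically distributed or lie in $\On$, and the input need not be aligned.
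Put $\omega=\sqrt{1+\alpha^2}$, so that $\E\|\bm z_\ell\|^2\le n\omega^2$.

Let $\bm r$ be a uniformly chosen row of $\bm R_\ell$.
Then $\bm r=\bm R_{\ell-1}^T\bm w$, where $\bm w$ is the corresponding row of $\bm W_\ell$.
Hence, conditionally on $\bm W_1,\dots,\bm W_{\ell-1}$, the unit vector $\bm r$ is independent of $\bm g$ and satisfies
\begin{equation}\label{eq:row}
\E\bm r\bm r^T=\bm I/n,\qquad \Var(\bm r^T\bm A\bm r)\le K\|\bm A\|_F^2/n^2\quad\text{for all }\bm A .
\end{equation}

The proof has two steps.
For $\ell$ small compared with $n/K$, the quantity $m_\ell$ is close to $t_\ell$.
Moreover, $t_\ell$ is small whenever the next layer clips little, which must happen at some layer.

\begin{lemma}\label{lem:trace}
For $0\le\ell\le L$, one has $|m_\ell-t_\ell|\le2\sqrt{K\ell/n}$.
\end{lemma}
\begin{proof}
Put $\bm B_\ell=\bm R_\ell^T\bm G_\ell$, $\bm A_\ell=\bm B_\ell\bm B_\ell^T-\bm B_\ell$ and $a_\ell=\tr\bm A_\ell/n$.
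Then $\E a_\ell=m_\ell-t_\ell$, $a_0=0$ and $\|\bm A_\ell\|_F^2\le4n$.
Let $\bm r_1,\dots,\bm r_n$ be the rows of $\bm R_\ell$.
We have $\bm B_\ell=\bm\Theta\bm B_{\ell-1}$, where $\bm\Theta=\bm R_\ell^T\bm D_\ell\bm R_\ell=\sum_{i\text{ active}}\bm r_i\bm r_i^T$ is an orthogonal projection.
Therefore $\tr\bm A_\ell=\tr(\bm\Theta\bm A_{\ell-1})$, and
\[
a_\ell^2=\Bigl(\frac1n\sum_{i\text{ active}}\bm r_i^T\bm A_{\ell-1}\bm r_i\Bigr)^2\le\frac1n\sum_{i=1}^n(\bm r_i^T\bm A_{\ell-1}\bm r_i)^2 .
\]
The right side no longer involves the active set of layer $\ell$.
By~\eqref{eq:row}, its conditional expectation given $\bm g,\bm W_1,\dots,\bm W_{\ell-1}$ is at most $a_{\ell-1}^2+4K/n$.
Thus $\E a_\ell^2\le4K\ell/n$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $\bm r,\bm r'$ be independent copies of a random unit vector satisfying~\eqref{eq:row}.
Then $\E\ip{\bm r}{\bm r'}^k\le(K+1)/n^2$ for every integer $k\ge3$.
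\end{lemma}
\begin{proof}
Taking $\bm A=\bm r'\bm r'^T$ in~\eqref{eq:row} gives $\E\ip{\bm r}{\bm r'}^4\le(K+1)/n^2$.
This covers all $k\ge4$, because $|\ip{\bm r}{\bm r'}|\le1$.
For $k=3$, let $r_j$ denote the coordinates of $\bm r$.
Then $\E\ip{\bm r}{\bm r'}^3=\sum_j\|\E[r_j\bm r\bm r^T]\|_F^2$.
Splitting each matrix into its scalar and traceless parts gives
\[
\E\ip{\bm r}{\bm r'}^3=\frac{\|\E\bm r\|^2}{n}+\sum_{j=1}^n\ \sup_{\|\bm A\|_F=1}\Bigl(\E\Bigl[r_j\Bigl(\bm r^T\bm A\bm r-\frac{\tr\bm A}{n}\Bigr)\Bigr]\Bigr)^2 .
\]
By~\eqref{eq:row} and the Cauchy--Schwarz inequality, $\|\E\bm r\|^2\le1/n$ and each supremum is at most $K/n^3$.
\end{proof}

\begin{lemma}\label{lem:witness}
For $0\le\ell<L$ and $\tau>0$,
\[
t_\ell\le\frac{\omega}{\tau}+\frac{1}{\sqrt{\tau\phi(\tau)}}\left(\omega\sqrt{\frac{2K}{n}}+\sqrt{\frac{\E\|\bm\Delta_{\ell+1}\|^2}{n}}\right).
\]
\end{lemma}
\begin{proof}
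Let $h$ be the indicator function of $(-\infty,-\tau)$.
Its Hermite expansion is
\[
h(s)=\tail(\tau)-\phi(\tau)s+\widetilde h(s),\qquad \widetilde h=\sum_{k\ge2}h_kH_k,\qquad \sum_{k\ge2}h_k^2\le\tail(\tau).
\]
Let $\bm r$ be a uniformly chosen row of $\bm R_{\ell+1}$.
Write $\E_{\bm r}$ for the expectation over $\bm r$ given $\bm g,\bm W_1,\dots,\bm W_\ell$, and put $\bm\psi=\E_{\bm r}[\widetilde h(\ip{\bm r}{\bm g})\bm r]$.
Conditionally on $\bm W_1,\dots,\bm W_\ell$, (G4) and Lemma~\ref{lem:moments} give
\begin{equation}\label{eq:psi}
\E\|\bm\psi\|^2=\sum_{k\ge2}h_k^2\,\E\ip{\bm r}{\bm r'}^{k+1}\le\frac{2K\,\tail(\tau)}{n^2}.
\end{equation}
Multiply the expansion of $h(\ip{\bm r}{\bm g})$ by $\ip{\bm r}{\bm z_\ell}$ and take expectations.
Since $\E_{\bm r}[\ip{\bm r}{\bm g}\ip{\bm r}{\bm z_\ell}]=\ip{\bm g}{\bm z_\ell}/n$, Lemma~\ref{lem:basic} yields
\[
\phi(\tau)\,t_\ell=\tail(\tau)\,\E\ip{\E_{\bm r}\bm r}{\bm z_\ell}+\E\ip{\bm\psi}{\bm z_\ell}+\E\bigl[-h(\ip{\bm r}{\bm g})\ip{\bm r}{\bm z_\ell}\bigr].
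\]
The first term is at most $\omega\tail(\tau)$, because $\|\E_{\bm r}\bm r\|\le n^{-1/2}$.
By~\eqref{eq:psi}, the second is at most $\omega(2K\tail(\tau)/n)^{1/2}$.
In the third, $\ip{\bm r}{\bm z_\ell}$ is a uniformly chosen coordinate of $\bm y^{(\ell+1)}$, so its negative is at most the same coordinate of $\bm\Delta_{\ell+1}$.
Since $\ip{\bm r}{\bm g}$ is standard normal, this term is at most $(\tail(\tau)\,\E\|\bm\Delta_{\ell+1}\|^2/n)^{1/2}$.
Divide by $\phi(\tau)$ and use $\tail(\tau)\le\phi(\tau)/\tau$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property.
Let $K\ge2$, and let $\bm W_1,\dots,\bm W_L$ be independent random orthogonal matrices with $\kappa(\bm W_\ell)\le K$.
Let the input be $\mathcal N(\bm\mu,\bm I)$ with $\|\bm\mu\|=\alpha\sqrt n$.
If $\Lambda=\min\{L,n/K\}\ge2$, then
\[
v_L\le m_L\le\Bigl(1+\frac{C}{(\log\Lambda)^{1/4}}\Bigr)\sqrt{\frac{1+\alpha^2}{2\log\Lambda}} .
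\]
\end{theorem}
\begin{proof}
Since $m_L\le1\le\omega$, we may assume that $\Lambda$ exceeds a large absolute constant.
Put $\lambda=\log\Lambda$ and $N=\lceil\Lambda/\lambda^2\rceil\le L$.
By Lemma~\ref{lem:basic}(i), $\sum_{k\le N}\E\|\bm\Delta_k\|^2\le n\omega^2$.
Hence there is $\ell\le N-1\le\Lambda/\lambda^2$ with
\[
\E\|\bm\Delta_{\ell+1}\|^2/n\le\omega^2\lambda^2/\Lambda .
\]
Choose $\tau>0$ with $\phi(\tau)=\lambda^3/\Lambda$, that is, $\tau^2=2\lambda-6\log\lambda-\log2\pi$.
Using $K/n\le1/\Lambda$ in Lemmas~\ref{lem:trace} and~\ref{lem:witness}, we obtain
\[
m_L\le m_\ell\le t_\ell+\frac2\lambda\le\omega\Bigl(\frac1\tau+\frac{\sqrt2+\lambda}{\sqrt{\tau\lambda^3}}\Bigr)+\frac2\lambda=\frac{\omega}{\sqrt{2\lambda}}\bigl(1+O(\lambda^{-1/4})\bigr).
\]
The inequality $v_L\le m_L$ is part of Lemma~\ref{lem:basic}.
\end{proof}

By Proposition~\ref{prop:kappa}, the theorem applies with $K=2$ to the uniform sampler and to every orthogonal sampler with the same fourth moments.

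\subsection{Propagation under the Constructed Samplers}

The circulant sampler shows that the threshold in Theorem~\ref{thm:lower} is exact.

\begin{theorem}\label{thm:threshold}
Let $n,L,K$ vary with $2\le K\le n$ and $\Lambda=\min\{L,n/K\}\to\infty$, and fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\alpha\le(1-\delta)\sqrt{2\log\Lambda}$, then all independent orthogonal layers with $\kappa\le K$ satisfy $\limsup v_L\le\limsup m_L\le1-\delta$.
\item[(ii)] Suppose that $K\ge6$ or that $n$ is prime.
Draw the layers independently by Algorithm~\ref{alg:circ}, with parameters depending only on $n$ and $K$ as in Lemma~\ref{lem:circ}, so that $\kappa\le K$.
If the input is aligned and $\alpha\ge(1+\delta)\sqrt{2\log\Lambda}$, then
\[
v_L\to1,\qquad m_L\to1,\qquad \tfrac1n\E\|\bm G_L-\bm R_L\|_F^2\to0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:lower}.
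In (ii), every $\bm R_\ell$ is a power of $\bm U$, so each realization uses at most $\min\{L,M\}\le41\Lambda$ frames.
Proposition~\ref{prop:frames} and (G5) give $1-t_L\le451\,\Lambda\,\alpha\,\phi(\alpha)\to0$.
Lemma~\ref{lem:basic}(iii) completes the proof.
\end{proof}

Any $L$ weights use at most $L$ frames.
The same proof therefore shows that the uniform sampler has threshold $\sqrt{2\log L}$ when $L\to\infty$ and $L\le n$.
In this range, no orthogonal sampler with bounded $\kappa$ improves on~\cite{lkc} to leading order.
If only three moments are prescribed, the dependence on depth and width disappears.

\begin{theorem}\label{thm:hadamard}
Let $n$ be a power of four or an odd prime power, and let the input be $\mathcal N(\alpha\bm1,\bm I)$ with $\alpha\ge2$.
For every $L\ge1$ and every realization of the weights from Algorithm~\ref{alg:had},
\[
\sqrt{m_L}\ge\sqrt{v_L}\ge t_L\ge1-44\,\alpha^2\tail(\alpha)
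\]
and
\begin{equation}\label{eq:twosided}
\tail(\alpha)\le\frac1n\E\|\bm G_L-\bm R_L\|_F^2\le88\,\alpha^2\tail(\alpha).
\end{equation}
The lower bound in~\eqref{eq:twosided} holds for arbitrary weights in $\On$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:had}(iii), Proposition~\ref{prop:frames} applies with $M=4$.
Lemma~\ref{lem:basic}(iii) then gives every claim except the lower bound in~\eqref{eq:twosided}.
Since $\bm R_L$ is an isometry, $\|\bm G_L-\bm R_L\|_F^2\ge\dim\ker\bm G_L\ge\dim\ker\bm D_1$.
As $\bm y^{(1)}\sim\mathcal N(\alpha\bm1,\bm I)$, the last quantity has expectation $n\tail(\alpha)$.
\end{proof}

Since $\tail(4)<3.17\cdot10^{-5}$ and $\tail(5)<2.87\cdot10^{-7}$, the theorem gives $v_L>0.955$ at $\alpha=4$ and $v_L>0.999$ at $\alpha=5$.
One uniform layer removes the assumption on the input distribution.

\begin{corollary}\label{cor:any}
Let $n$ and $\alpha$ be as in Theorem~\ref{thm:hadamard}.
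Draw $\bm W_1$ from the uniform sampler, and let $\bm W_2,\dots,\bm W_L$ be fixed outputs of Algorithm~\ref{alg:had}.
Let $\bm x^{(0)}$ be any fixed vector whose coordinates have mean $\mu>0$, put $\sigma^2=\|\bm P\bm x^{(0)}\|^2/(n-2)$, and assume $\mu\ge\alpha\sigma$.
Then, with expectation over $\bm W_1$,
\[
\frac1n\E\|\bm x^{(L)}-\bm R_L\bm x^{(0)}\|^2\le264\,\sigma^2\tail(\alpha),\qquad
\frac1n\E\|\bm G_L-\bm R_L\|_F^2\le88\,\alpha^2\tail(\alpha)+\frac8n .
\]
\end{corollary}
\begin{proof}
If $\sigma=0$, all neurons are active and both left sides vanish.
Otherwise rescale the input so that $\mu=\alpha$ and $0<\sigma\le1$.
Then $\bm y^{(1)}=\alpha\bm1+\bm u$, where $\bm u$ is uniform on the sphere of radius $\rho=\sigma\sqrt{n-2}$ in $\bm\xi^\perp$.
Regard $\bm y^{(1)}$ as the input of the network with weights $\bm I,\bm W_2,\dots,\bm W_L$.
This changes neither norm in the statement, and these weights use at most four frames.
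Let $\mathcal C$ and $\bm\zeta$ be as in Lemma~\ref{lem:push}, with $\beta=\alpha-1/\alpha$.

Realize $\bm u$ as $\rho\bm P\bm g/\|\bm P\bm g\|$.
Then $\bm u=(\rho/\rho_0)\E[\bm g\mid\bm u]$, where $\rho_0=\E\|\bm P\bm g\|\ge\sqrt{n-2}$ by (G1).
The function $\dist(\cdot,\mathcal C)$ is convex and vanishes at the origin.
Jensen's inequality and~\eqref{eq:dist} therefore give
\[
\E\dist(\bm u,\mathcal C)^2\le\sigma^2\,\E\dist(\bm g,\mathcal C)^2\le66\,\sigma^2n\tail(\alpha).
\]
The first claim now follows from Lemma~\ref{lem:push}.

Let $\bm T_{\bm u}$ be the projection onto the tangent space of the sphere, which has dimension $n-2$.
The exceptional hyperplanes of Lemma~\ref{lem:basic}(ii) meet the shifted sphere in null sets.
The divergence theorem on the sphere, applied to the Lipschitz field $-\bm\zeta$, and Lemma~\ref{lem:push} give
\[
\E\tr\bigl(\bm T_{\bm u}(\bm I-\bm R_L^T\bm G_L)\bigr)=-\frac{n-2}{\rho^2}\,\E\ip{\bm u}{\bm\zeta}\le44\,n\alpha^2\tail(\alpha).
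\]
The two remaining directions add at most $4$ to the trace.
Finally, $\|\bm G_L-\bm R_L\|_F^2\le2\tr(\bm I-\bm R_L^T\bm G_L)$.
\end{proof}

At a fixed shift, these networks also stay a fixed distance from the affine maps.

\begin{proposition}\label{prop:nonlinear}
Let $Z\sim\mathcal N(0,1)$ and $\eta(\alpha)=\tail(\alpha)\Var(Z\mid Z\le-\alpha)>0$.
For fixed weights in $\On$, $L\ge1$ and an aligned input,
\[
\inf_{\bm A,\bm b}\ \frac1n\E\|\bm x^{(L)}-\bm A\bm x^{(0)}-\bm b\|^2\ge\eta(\alpha)\,v_L .
\]
\end{proposition}
\begin{proof}
Put $\bm g'=\bm W_1\bm g$ and $\widehat g_i=\E[g'_i\mid x^{(1)}_i]$.
The variables $\widehat g_i$ are independent and centered, with variance $1-\eta(\alpha)$.
A coordinate $f$ of $\bm x^{(L)}$ is a function of $\bm x^{(1)}$, so $\E[fg_i']=\E[f\widehat g_i]$.
Bessel's inequality gives $\sum_i(\E[fg'_i])^2\le(1-\eta(\alpha))\Var f$.
The best affine approximation of $f$ has squared error $\Var f-\sum_i(\E[fg_i'])^2\ge\eta(\alpha)\Var f$.
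Summing over the coordinates proves the claim.
\end{proof}

\begin{remark}
Theorems~\ref{thm:lower} and~\ref{thm:hadamard} together force $\kappa=\Omega(n)$ for Algorithm~\ref{alg:had}.
Each of its matrices has small entries, but a product of two is a permutation matrix up to the factor $\bm S$.
Alignment, independent layers, small entries and three moments thus do not determine signal propagation in depth.
\end{remark}

\subsection{Samplers with Exchangeable Rows}

A sampler has \emph{exchangeable rows} if $\bm\Pi\bm W$ has the same law as $\bm W$ for every permutation matrix $\bm\Pi$.
Call it \emph{trivial} if it is supported on the matrices $\bm\Pi$ and $\bm S\bm\Pi$.
The uniform sampler has exchangeable rows and is not trivial.

Two classical results are needed.
An infinite closed subgroup of an orthogonal group that acts irreducibly and is topologically generated by reflections is the whole orthogonal group~\cite{eaton}.
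A finite irreducible real reflection group of rank at least nine has type $A$, $B$ or $D$~\cite{coxeter}.

\begin{lemma}\label{lem:group}
For $n\ge10$, the support of a nontrivial sampler on $\On$ with exchangeable rows generates a dense subgroup of $\On$.
\end{lemma}
\begin{proof}
Identify $\On$ with the orthogonal group of $\bm\xi^\perp$, and let $\mathcal G$ be the closed group generated by the support.
The support contains $\bm\Pi\bm W$ whenever it contains $\bm W$, so $\mathcal G$ contains the symmetric group $\mathfrak S_n$.
Transpositions act as reflections.
Let $\mathcal G_0$ be the closed normal subgroup of $\mathcal G$ generated by their conjugates.
It contains $\mathfrak S_n$ and hence acts irreducibly on $\bm\xi^\perp$.
If it is infinite, then $\mathcal G_0=\On$ and we are done.

Suppose that $\mathcal G_0$ is finite.
In types $B_{n-1}$ and $D_{n-1}$, there is a homomorphism $\mathcal G_0\to\mathfrak S_{n-1}$ whose kernel is a $2$-group.
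Its restriction to $\mathfrak S_n$ cannot be injective, while $\mathfrak S_n$ has no nontrivial normal $2$-subgroup.
So $\mathcal G_0$ has type $A_{n-1}$ and order $n!$, and it equals $\mathfrak S_n$.
All automorphisms of $\mathfrak S_n$ are inner, so each element of $\mathcal G$ is a permutation matrix times an element of $\On$ that commutes with $\mathfrak S_n$.
The only such elements are $\bm I$ and $\bm S$.
The sampler is then trivial, a contradiction.
\end{proof}

\begin{theorem}\label{thm:exch}
Let $n\ge10$, and draw the layers independently from one nontrivial sampler on $\On$ with exchangeable rows.
For an input $\mathcal N(\bm\mu,\bm I)$ with $\|\bm\mu\|=\alpha\sqrt n$,
\[
\limsup_{L\to\infty}v_L\le\frac{2+\alpha^2}{n}.
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(i), $\sum_\ell\|\bm\Delta_\ell\|_1\le2\sqrt n\,\|\bm z_0\|$.
Hence $\bm z_\ell$ converges to a vector $\bm z$ with $\|\bm z\|\le\|\bm z_0\|$.

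A closed subsemigroup of a compact group is a group.
By Lemma~\ref{lem:group}, finite products of elements of the support are therefore dense in $\On$.
Given a nonempty open set, compactness provides $k$ and $\epsilon>0$ such that the walk $\bm R_\ell$ enters it within $k$ steps with probability at least $\epsilon$, from every starting point.
Thus, almost surely, every $\bm R\in\On$ is a limit point of the walk.
Since $\bm R_\ell\bm z_\ell=\bm x^{(\ell)}\ge\bm0$, it follows that $\bm R\bm z\ge\bm0$ for all $\bm R\in\On$.

Choose $\bm R$ that maps $\bm P\bm z$ to a nonpositive multiple of $\bm P\bm e_1$.
The first coordinate of $\bm R\bm z$ then gives $\sqrt{n-1}\,\|\bm P\bm z\|\le\ip{\bm\xi}{\bm z}$, and so $\|\bm P\bm z\|^2\le\|\bm z_0\|^2/n$.
By (G1), the variance of $\ip{\bm\xi}{\bm z_L}$ given the weights is at most one.
Therefore $nv_L\le1+\E\|\bm P\bm z_L\|^2$, and dominated convergence completes the proof.
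\end{proof}

\subsection{Implications for Signal and Gradient Propagation}

Table~\ref{tab:summary} compares three samplers on $\On$.
Each of them solves the optimization problem of~\cite{lkc} exactly.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\toprule
Sampler & Width $n$ & $\kappa$ & Mean shift \\
\midrule
Uniform~\cite{lkc} & at least $10$ & $2$ & $\alpha\ge\sqrt{0.95n-2}$ is necessary\\
Algorithm~\ref{alg:circ} & large prime & $2$ & $\alpha=(1+o(1))\sqrt{2\log n}$ suffices\\
Algorithm~\ref{alg:had} & $4^k$ or odd prime power & $\Theta(n)$ & $\alpha=4$ suffices\\
\bottomrule
\end{tabular}
\caption{Mean shift for retaining $95\%$ of the variance of an aligned Gaussian input at every depth.}
\label{tab:summary}
\end{table}

The three failure modes discussed in~\cite{lkc} can now be quantified for aligned Gaussian inputs with $\alpha\ge2$.

\paragraph{Dying ReLU}
The number of active neurons in layer $\ell$ is at least $\operatorname{rank}\bm G_\ell\ge\tr(\bm R_\ell^T\bm G_\ell)$.
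Under Algorithm~\ref{alg:had}, the expected inactive fraction is therefore at most $44\alpha^2\tail(\alpha)$ in every layer.

\paragraph{Variance reduction}
For fixed $\alpha$ and bounded $\kappa$, cumulative decay cannot be avoided, since $v_L=O(1/\sqrt{\log\min\{L,n\}})$.
Keeping $v_L$ bounded below at a fixed shift, for all depths and along a sequence of widths, requires $\kappa=\Omega(n)$.
Algorithm~\ref{alg:had} achieves it.

\paragraph{Vanishing gradients}
The same two statements hold for $m_L$.
The guarantee for Algorithm~\ref{alg:had} also covers backpropagation to every intermediate layer $k$, because $\|\bm G_k\|\le1$ implies $\|\bm D_L\bm W_L\cdots\bm D_{k+1}\bm W_{k+1}\|_F\ge\|\bm G_L\|_F$.

\section{Conclusion}

This paper treated the sampler in Stiefel initialization as the object to be optimized.
For bias-free networks of constant width with independent orthogonal layers and isotropic Gaussian inputs, a fourth-moment constant $K$ forces a mean shift of $(1-o(1))\sqrt{2\log\min\{L,n/K\}}$ if almost all variance is to survive.
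Circulant weights attain this threshold when $K\ge6$ or $n$ is prime.
The uniform sampler is asymptotically optimal among samplers with bounded $\kappa$ up to depth $n$, but at unlimited depth it needs a shift of order at least $\sqrt n$.
At widths that are powers of four or odd prime powers, a dense sampler with the same first three moments needs only a constant shift.

The results concern initialization, and no claim is made about accuracy after training.
The lower bound is asymptotic and its decay is slow, so it is consistent with the good performance reported in~\cite{lkc} at width $64$ and depth $100$.
The exact optimal variance below the threshold is not determined here.
Lower bounds for networks with biases or varying widths, and an experimental comparison of the three samplers, are natural next steps.

\end{document}
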